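# Hadamard Orthogonal Embeddings Can Be Inverted Without Their Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Products $HD_k\cdots HD_1$ of Walsh–Hadamard and random sign matrices are a standard fast substitute for uniformly random rotations. An unknown uniform rotation hides everything about a vector except its length. We ask what the substitute hides, and find that for integer data it hides almost nothing. From a single embedded vector, with no knowledge of the signs, a polynomial-time algorithm recovers almost every bounded integer input, up to symmetries that no method can resolve. This holds for every fixed number $k\ge2$ of blocks, and for $k$ as large as any power of $\log n$. With three blocks, $O(n\log n)$ operations suffice for half of all sign choices and every input with odd sum. The method also recovers a random Boolean function from its autocorrelation in polynomial time.

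## 1 Introduction

Choromanski, Rowland and Weller (2017) showed that $SD$-product matrices estimate inner products more accurately than iid Gaussian matrices do. To explain why few blocks are needed, they treated $HD_k\cdots HD_1$ as a Markov chain, the *Hadamard–Rademacher process*, and observed that in two dimensions it mixes after three steps.

A chain that has mixed has forgotten where it started. This suggests a question: **if a vector is embedded and the random signs are then discarded, is the vector lost?** For the Gaussian orthogonal matrices $G_{\rm ort}$ of the same paper it is, since the law of $G_{\rm ort}x$ depends only on $\|x\|_2$. For Hadamard products in high dimension we prove the opposite.

- In §3: *blind inversion* of $HD_k\cdots HD_1$ on integer data, such as pixel values or quantized features. The results extend to the complex hybrid transform and to outputs of finite precision.
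- In §4: polynomial-time *bit retrieval* on the hypercube.
- In §5: an interpretation as erasure decoding, and a consequence for the Markov chain.

The longer proofs are in the Appendix.

### 1.1 Background and related work

Ailon and Chazelle (2006) used one $HD$ block for dimensionality reduction. Andoni et al. (2015) and Yu et al. (2016) used three in place of a random rotation. Ben-Basat et al. (2026) justify two or three blocks for quantization. Zilca and Mendelson (2026) prove that two blocks approximate a uniform rotation coordinate by coordinate. They also show that, for the input $e_1$, the full output stays at constant Wasserstein distance from the uniform law. This distinguishes two distributions but does not recover an input.

Secret rotations have been proposed as a way to disguise data. The attacks of Liu, Giannella and Kargupta (2006) use known input–output pairs, or many outputs together with a sample from the data distribution. To our knowledge, recovery from a single output of an unknown Hadamard product has not been studied.

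The closest algorithmic problem is bit retrieval: finding a sign sequence from its cyclic autocorrelation. The fastest general algorithm in Elser's (2018) account begins by factoring a large integer. Elser solves the reflection-symmetric case by reduction modulo 2. That reduction gives nothing on $\mathbb F_2^N$, where an integer vector has even autocorrelation at every nonzero shift.

Several of our tools are standard. The link between Hadamard lattices and Reed–Muller codes is classical (see Forney, 1988). Removing one layer at a time by divisibility is familiar from exact circuit synthesis (Kliuchnikov, Maslov and Mosca, 2013). Our small-ball estimates follow the Fourier method of Halász (1977). Abbe, Shpilka and Wigderson (2015) analyze Reed–Muller codes under independent erasures. Here the erasures are determined by the vector being decoded, so a separate analysis is needed.

## 2 Hadamard products and their arithmetic

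Let $n=2^N$, and index coordinates by $\Omega=\mathbb F_2^N$. A *flat* is an affine subspace, and a *hyperplane* is a flat of codimension one. Products and absolute values of vectors are entrywise. Put
$$\chi_b(a)=(-1)^{a\cdot b},\qquad Wu=\sum_b u(b)\chi_b,\qquad H=W/\sqrt n,\qquad M^{(k)}=HD_k\cdots HD_1,$$
where the $D_i$ are independent diagonal matrices of iid uniform signs.

A *translate* of $u$ is a vector $u(\cdot+b)$. Write $u\simeq u'$ if $u'$ is $\pm\chi_b$ times a translate of $u$, for some $b$. The map $W$ exchanges translations with multiplications by characters, so it preserves $\simeq$.

For $k\ge2$, the law of $M^{(k)}x$ is unchanged if we alter the signs of $x$ or translate it. Sign changes are absorbed by $D_1$, and a translation becomes a character that is absorbed by $D_2$. **The most one can recover is therefore a translate of $|x|$.** For nonnegative data this is a list of at most $n$ vectors containing $x$.

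**Reed–Muller codes.** Let $\mathrm{RM}(j)$ be the space of $\mathbb F_2$-valued polynomial functions of degree at most $j$. We use three facts about such functions on $\mathbb F_2^d$.

- **(R1)** A nonzero member of $\mathrm{RM}(j)$ has weight at least $2^{d-j}$. If $j<d$, its weight is even.
- **(R2)** The restrictions of $\mathrm{RM}(j)$ to any set of at least $2^s$ points form a space of dimension at least $\binom{s}{\le j}$.
- **(R3)** For each $q\in\mathrm{RM}(2)$ there is an $h\ge0$ such that $q$ is constant on a flat of codimension at most $h+1$, and has relative weight $\frac12$ or $\frac12\pm2^{-h-1}$. If its relative weight is positive and below $\frac38$, then $q$ is the indicator of a flat of codimension 2.

For (R1) and (R3) see MacWilliams and Sloane (1977, Chapters 13 and 15). Fact (R2) follows from Wei (1991); see also Ben-Eliezer, Hod and Lovett (2012).

**The Hadamard lattice.** Put $L=W\mathbb Z^\Omega$ and $L_j=L+2^j\mathbb Z^\Omega$. These are rings, they are invariant under $\simeq$, and their restrictions to a flat are the corresponding lattices of that flat. Every integer vector has a unique expansion $f(a)=\sum_S f_Sa^S$, with $f_S\in\mathbb Z$ and $a^S=\prod_{i\in S}a_i\in\{0,1\}$.

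**Lemma 2.1.** *An integer vector $f$ lies in $L$ if and only if $2^{|S|}$ divides $f_S$ for all $S$. Consequently:*

1. *If $f\in L_{j+1}$ is divisible by $2^j$, then $f/2^j \bmod 2$ lies in $\mathrm{RM}(j)$.*
2. *The entries of any $f\in L_2$ have the same parity. If they are odd, then $f\equiv\pm\chi_b\pmod4$ for some $b$.*

*Proof.* The identities $\chi_b=\prod_{i:b_i=1}(1-2a_i)$ and $2^{|S|}a^S=\prod_{i\in S}(1-\chi_{e_i})$ give the two inclusions. In (1), $f_S/2^j$ is even whenever $|S|>j$. In (2), $f\equiv f_\emptyset+2\sum_i c_ia_i\pmod 4$ for some integers $c_i$. ∎

We remove common powers of two as we follow $x\in\mathbb Z^\Omega$ through the blocks.

**Definition 2.2.** An integer vector $z$ is *odd* if all its entries are odd. It is *regular* if it is odd, or if $z/2$ is an integer vector whose odd entries form a hyperplane. Set $p_0=x$ and
$$z_1=WD_1x,\qquad z_i=\tfrac12WD_ip_{i-1}\ \ (i\ge2),\qquad p_i=\begin{cases}z_i&\text{if $z_i$ is odd},\\ z_i/2&\text{otherwise.}\end{cases}$$

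Clearly $z_1\in L$. If $z_{i-1}$ is regular, then $D_ip_{i-1}=1_Y+2u$, where $u$ is integral and $Y$ is $\Omega$ or a hyperplane. Since $n/4$ divides $\frac12W1_Y$, it follows that $z_i\in L_{N-2}$.

## 3 Blind inversion

We are given $k$ and $y=M^{(k)}x$. Suppose that $x$ has an odd entry and that $z_1,\dots,z_{k-1}$ are regular. To *normalize* an integer vector, take absolute values and divide by the largest common power of two. The algorithm has the following form.

1. Normalize $n^{(k-1)/2}Hy$. The result is $|p_{k-1}|$.
2. For $i=k-1,\dots,1$, start from a translate of $|p_i|$. Double it unless it is odd, which gives a translate of $|z_i|$. **Restore signs** to obtain a vector $f\simeq z_i$. Normalize $Wf$ to get a translate of $|p_{i-1}|$.

Only the restoration of signs needs explanation. When $z_i$ is odd, Lemma 2.1(2) gives a simple rule: *choose each sign so that the entry is $1$ modulo $4$.*

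For example, let $x=(3,1,4,1)$ and $D_1=\mathrm{diag}(1,-1,1,1)$. Then $|z_1|=(7,7,3,1)$, and the rule gives $f=(-7,-7,-3,1)$. Normalizing $Wf$ gives $(4,1,3,1)$, a translate of $x$.

**Theorem 3.1.** *Let $n\ge16$ and $k\ge2$. Suppose that $\det D_i=-1$ for $2\le i\le k-1$, an event of probability $2^{-(k-2)}$. Then for every $x\in\mathbb Z^n$ with odd sum, the algorithm returns a translate of $|x|$ in $O(kn\log n)$ arithmetic operations.*

*Proof.* The entry $z_1(0)$ has the parity of $\sum_a x(a)$, so $z_1$ is odd. Suppose that $z_{i-1}$ is odd. Its entries sum to a multiple of $n/2$, because $\sum_a(Wu)(a)=nu(0)$. Hence
$$z_i(0)=\tfrac12\sum_a z_{i-1}(a)-\sum_{a:D_i(a)=-1}z_{i-1}(a)$$
has the parity of the number of negative signs in $D_i$. By Lemma 2.1(2), all of $z_1,\dots,z_{k-1}$ are odd. Each step costs one fast Walsh–Hadamard transform. ∎

The next result shows that neither other sign choices nor additional blocks protect the input.

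**Theorem 3.2 (Key result).** *Fix $B\ge1$. There is a deterministic algorithm, running in time polynomial in $n$ and $k$, with the following property for all $n=2^N\ge n_0(B)$ and $k\ge2$. Given $k$ and $M^{(k)}x$, it returns a translate of $|x|$ with probability at least*
$$1-k\,2^{-N^{1/4}}$$
*in each of these cases:*

- *(a) $x$ is any fixed integer vector with $\|x\|_\infty\le B$ whose number of odd entries is odd and at least $n/B$.*
- *(b) $x=2x^0+\xi$, where $x^0$ is any fixed integer vector with $\|x^0\|_\infty\le B$, and $\xi$ is uniform in $\{0,1\}^n$ and independent of the $D_i$.*

Case (b) requires randomness only in the last bit of each entry. In particular, it covers almost every vector of 8-bit integers.

### 3.1 Restoring the signs of an even vector

Let $z\in L_{N-2}$ be even and regular. Write $v$ for the 2-adic valuation, with $v(0)=\infty$, and define
$$E_j=\{a:v(z(a))=j\},\qquad F_j=\{a:j\le v(z(a))<\infty\},\qquad J=N-\lceil\tfrac34\log_2N\rceil.$$
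These sets can be read from $|z|$. Call $f$ *$j$-admissible* if $|f|=|z|$, $f\in L_{j+2}$, and $f>0$ on $F_{j+1}$. The only $0$-admissible vector is $|z|$. Signs are restored in two stages.

- **Lifting.** For $j=1,\dots,J-1$, list the $j$-admissible vectors. Each comes from a $(j-1)$-admissible vector by changing signs on $E_j$, and the permitted changes solve a linear system over $\mathbb F_2$.
- **Testing.** Take any vector from the last list. If $F_J$ is empty, return it. Otherwise try all signs on $F_J$. Return a choice $f$ for which $w=\frac2nWf$ is integral and $4w^2\in L_{N-2}$.

The algorithm gives up if a list has more than $2n$ members, if $|F_J|\ge N$, or if no candidate remains. It therefore runs in polynomial time.

*Proof of Theorem 3.2 (Sketch).* The ambiguity at level $j$ is the space
$$\mathcal C_j=\{g\in\mathrm{RM}(j+1):\operatorname{supp}g\subseteq E_j\}.$$
With high probability, $\mathcal C_1$ and $\mathcal C_2$ account for exactly the $2n$ multipliers $\pm\chi_b$, and $\mathcal C_j=0$ for $3\le j<J$. For small $j$ this follows by counting polynomials. For large $j$, a nonzero member of $\mathcal C_j$ would force too many short linear relations within $F_j$. Fewer than $N$ signs then remain. The test resolves them using the previous block: squaring $D_ip_{i-1}$ removes the unknown $D_i$, and $L_{N-2}$ is a ring. ∎

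### 3.2 Complex variants and finite precision

The algorithm uses $y$ only through $|Hy|$. Both theorems therefore hold for the hybrid transform of Choromanski, Rowland and Weller, in which $D_k$ has complex entries of modulus one.

They also hold if $y$ is known with Euclidean error below $\frac12n^{-(k-1)/2}$, since rounding then recovers $n^{(k-1)/2}|Hy|$ exactly. For bounded data, $O(k\log n)$ bits per coordinate suffice.

## 4 Bit retrieval on the hypercube

The autocorrelation of $x$ is $A_x(b)=\sum_a x(a)x(a+b)$. Since $WA_x=(Wx)^2$, it determines $|Wx|$. One restoration of signs gives the following result.

**Theorem 4.1.** *A deterministic algorithm, running in time polynomial in $n$, recovers $x$ from $A_x$ up to global sign and translation, for all but a fraction $2^{-N^{1/4}}$ of the vectors $x\in\{\pm1\}^\Omega$, provided $N$ is large.*

## 5 Understanding why the input survives

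**Erasure decoding.** By Lemma 2.1, each binary digit of a Hadamard transform is a Reed–Muller codeword, up to carries from the lower digits. Changing the sign of an entry of valuation $j$ first affects digit $j+1$. The unknown signs thus erase that digit on the known set $E_j$. This set has density about $2^{-j}$, which is just above the relative distance $2^{-j-1}$ of the code. Minimum distance alone cannot guarantee decoding, and most of the Appendix is spent showing that these particular erasures are correctable.

**Markov chain perspective.** The process remembers everything about its starting vector that symmetry permits.

**Corollary 5.1.** *Let $n\ge n_0(B)$ and $k\ge2$, and let $x,x'$ satisfy Theorem 3.2(a). The total variation distance between the laws of $M^{(k)}x$ and $M^{(k)}x'$ is $0$ if $|x'|$ is a translate of $|x|$. Otherwise it is at least $1-2k\,2^{-N^{1/4}}$, and a polynomial-time test achieves this advantage.*

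*Proof.* The first claim was shown in §2. For the second, test whether the algorithm returns a translate of $|x|$. ∎

## 6 Conclusion

Hadamard products imitate uniform rotations in many estimation tasks, yet a single output typically determines an integer input up to symmetry. Theorem 3.1 applies from $n=16$. Theorem 3.2 is asymptotic, and its proof gives no practical value of $n_0(B)$.

The algorithm needs all $n$ output coordinates and uses the Walsh–Hadamard matrix specifically. Whether blind inversion survives sub-sampling to $m\ll n$ rows, coarse quantization, or other choices of the matrix $S$ remains open.

# APPENDIX

Throughout, $N$ is large, and the positive constants $c,C$ depend only on $B$. For real $\beta$, $\|\beta\|$ is the distance to the nearest integer. Set
$$K=\lceil N^{1/4}\rceil,\qquad J_0=\lceil N^{1/3}\rceil,\qquad m_*=2^{\lceil5N/4\rceil},$$
and let $R$ be the power of two in $[N^3,2N^3)$. A probability is *negligible* if it is $o(2^{-K})$. All estimates are uniform in the block index and in the values conditioned on.

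## A Proof of Theorem 3.2

We first give a condition under which lifting succeeds (§A.1). We verify it at low levels (§A.2) and at high levels (§A.3–A.5). We then analyze the test (§A.6) and combine the estimates (§A.7).

### A.1 Rigid vectors

Call an even regular vector $z\in L_{N-2}$ *rigid* if $|\mathcal C_2|=2$, $\mathcal C_j=0$ for $3\le j<J$, and $|F_J|<N$. This property is invariant under translation.

**Proposition A.1.** *If $z$ is rigid, every list in the lifting stage has at most $2n$ members. The last list is nonempty, and each member agrees with some $\pm\chi_bz$ outside $F_J$.*

*Proof.* Making a $j$-admissible vector positive on $E_j$ changes it by a multiple of $2^{j+1}$, so the result is $(j-1)$-admissible.

Conversely, let $f$ be $(j-1)$-admissible, and let $g$ be the indicator of a subset of $E_j$. Changing the signs of $f$ on that subset adds $2^{j+1}g$ modulo $2^{j+2}$. By Lemma 2.1, the result is $j$-admissible exactly when
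$$g_S\equiv f_S/2^{j+1}\pmod2\qquad\text{for all }|S|\ge j+2.$$
This is a linear system whose homogeneous solution space is $\mathcal C_j$.

Since $E_1$ is a hyperplane, $\mathcal C_1$ consists of the affine functions on $E_1$, extended by zero. Thus $|\mathcal C_1|=n$, and each list has at most $\prod_{j<J}|\mathcal C_j|=2n$ members.

The $2n$ vectors $\pm\chi_bz$, made positive on $F_J$, are $(J-1)$-admissible. They are distinct, because $E_2\ne\emptyset$ and so $E_1\cup E_2$ lies in no hyperplane. They therefore make up the last list. ∎

### A.2 Low levels

Consider a random vector of the form
$$z=z^0+W(\xi w),\tag{1}$$
where $z^0\in L_{N-2}$ is fixed, $w$ is a fixed integer vector that is odd at every point of some hyperplane $Y$, and $\xi$ is uniform in $\{0,1\}^\Omega$.

If $z_{i-1}$ is regular, then $z_i$ has this form given the past, with $w=-p_{i-1}$. In case (b), $z_1$ has this form given $D_1$, with $w$ the diagonal of $D_1$.

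For $T\subseteq\Omega$ and $\theta\in(\mathbb R/\mathbb Z)^T$, put $\hat\theta(b)=\sum_{a\in T}\theta_a\chi_b(a)$. Let $\Theta_m=m^{-1}\mathbb Z/\mathbb Z$, with uniform probability measure. Fourier inversion and the bound $|\cos\pi\beta|\le e^{-2\|\beta\|^2}$ give
$$\mathbb P[z\equiv0\bmod m\text{ on }T]\le\int_{\Theta_m^T}\exp\Big(-2\sum_b\|w(b)\hat\theta(b)\|^2\Big)\,d\theta.\tag{2}$$

**Lemma A.2.** *In model (1), let $|T|\ge2^{s+1}$. Then $z$ takes any prescribed values on $T$ modulo $2^{j+1}$ with probability at most $2^{-\binom{s}{\le j}}$.*

*Proof.* Write $Y=b_0+e^\perp$. The functions $\chi_{b+b_0}$ with $b\in Y$ are the characters of $\Omega/\{0,e\}$. Choose $T'\subseteq T$ consisting of $2^s$ points that are distinct modulo $e$. Let $\Gamma\subseteq(\mathbb Z/2^{j+1})^{T'}$ be the group generated by the restrictions of these characters.

By Lemma 2.1, $\Gamma$ contains $2^jg|_{T'}$ for every $g\in\mathrm{RM}(j)$ on the quotient. By (R2), its 2-torsion subgroup has dimension at least $\binom{s}{\le j}$. The space $\Gamma/2\Gamma$ has the same dimension.

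Condition on $\xi$ outside $Y$. The event then prescribes $\sum_{b\in Y}\xi(b)w(b)\chi_{b+b_0}$ on $T'$. Since the $w(b)$ are odd, this sum is uniform in $\Gamma/2\Gamma$. ∎

**Proposition A.3.** *In model (1), except with negligible probability, $z$ is regular and the associated vector $p\in\{z,z/2\}$ satisfies:*

- **(G1)** *$p\not\equiv0\pmod4$ on at least a quarter of every flat of codimension at most $K$.*
- **(G2)** *At most $n^{0.95}$ entries of $p$ have valuation at least $N/10$.*

*Moreover, if $z$ is even, then $|\mathcal C_2|=2$ and $\mathcal C_j=0$ for $3\le j\le J_0$.*

*Proof.* The function $(z-z(0))/2\bmod2$ is linear. Its coefficient vector is a constant plus $\sum_{b:\,w(b)\text{ odd}}\xi(b)b$, which is uniform on at least $n/2$ values. So $z$ is regular with probability at least $1-2/n$.

For $m=2^{\lceil N/10\rceil}$, (2) gives $\mathbb P[m\mid z(a)]\le1/m+e^{-n/m^2}\le2/m$. Markov's inequality gives (G2).

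There are at most $(2n)^K$ flats of codimension at most $K$. By Lemma A.2, the probability that $z\bmod8$ is constant on one of them is at most $8(2n)^K2^{-\binom{N-K-1}{2}}$. This is negligible, so assume it does not happen.

If $z$ is odd, (G1) is immediate. Otherwise let $Z=\Omega\setminus E_1$, a hyperplane, and put $q=z/4\bmod2$ on $Z$. Then $q$ has degree at most 2 and $E_2=\{q=1\}$. Also, $q$ is nonconstant on every flat in $Z$ of codimension at most $K$ in $\Omega$. On a flat not contained in $Z$, at least half the entries of $p$ are odd. On a flat contained in $Z$, we have $p\equiv2q\pmod4$. Hence (R1) gives (G1).

For $j\ge2$, a member of $\mathcal C_j$ vanishes outside $Z$, so its restriction to $Z$ has degree at most $j$.

*Level 2.* We have $0,q\in\mathcal C_2$. By (R3), $q$ has relative weight below $5/8$ in $Z$. If $g$ were another member, then $g$ and $g+q$ would be nonzero quadratics whose supports partition that of $q$. One of them would have relative weight below $3/8$. By (R3), $q$ would then equal 1 on a flat of codimension 2 in $Z$, a contradiction.

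*Levels $3\le j\le J_0$.* There are at most $2^{N^2}$ possible pairs $(Z,q)$ with $q\ne0$. Fix one. The set $\{q=1\}$ has at least $2^{N-3}$ points. By (R2), the polynomials of degree at most $j$ on $Z$ that vanish there form a space of dimension at most $\binom{N-1}{\le j}-\binom{N-3}{\le j}$.

Each nonzero polynomial $g$ in this space has weight at least $2^{N-1-j}$. For $g$ to belong to $\mathcal C_j$, we need $z\equiv2^j\pmod{2^{j+1}}$ on its support. By Lemma A.2 and a union bound, the binary logarithm of the failure probability at level $j$ is at most
$$N^2+\binom{N-1}{\le j}-\binom{N-3}{\le j}-\binom{N-j-2}{\le j}.$$
Since $j^2=o(N)$, each of the three binomial sums is $(1+o(1))\binom Nj$. The expression is therefore at most $-cN^3$, and we can sum over $j$. ∎

### A.3 High levels

**Proposition A.4.** *Suppose a random integer vector $z$ satisfies*
$$\mathbb P[T\subseteq F_j]\le\big(C\sqrt t\,2^{-j}\big)^t\qquad\text{whenever }J_0<j\le J\text{ and }1\le t=|T|\le K.\tag{3}$$
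*Then, except with negligible probability, $\mathcal C_j=0$ for $J_0<j<J$ and $|F_J|<N$.*

*Proof.* Call $a$ *bad* at level $j$ if it lies in the support of some $g\in\mathcal C_j$. Fix a flat $V\ni a$ of dimension $j+3$. By (R1), $g|_V$ is orthogonal to every affine function. Its support therefore has even size and sums to zero, so it has at least four points.

Thus, if $a$ is bad, $V\cap F_j$ contains either a zero-sum set through $a$ of some size $t\in[4,K]$, or a $K$-element set through $a$. By (3),
$$\begin{aligned}\mathbb P[a\text{ is bad}]&\le\sum_{t=4}^K\frac{2^{(j+3)(t-2)}}{(t-2)!}\Big(\frac{C\sqrt t}{2^j}\Big)^t+\frac{2^{(j+3)(K-1)}}{(K-1)!}\Big(\frac{C\sqrt K}{2^j}\Big)^K\\&\le C'4^{-j}+2^{-j}(C'/\sqrt K)^K.\end{aligned}$$
If $\mathcal C_j\ne0$, then at least $n2^{-j-1}$ points are bad, by (R1). Markov's inequality gives
$$\mathbb P[\mathcal C_j\ne0]\le2C'2^{-j}+2(C'/\sqrt K)^K.$$
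The sum over $J_0<j<J$ is negligible.

Finally, count the $K$-element subsets of $F_J$. Since $n/2^J\le2N^{3/4}$,
$$\mathbb P[|F_J|\ge N]\le\frac{\binom nK}{\binom NK}\Big(\frac{C\sqrt K}{2^J}\Big)^K\le(C'N^{-1/8})^K,$$
which is also negligible. ∎

### A.4 Spreading modulo one

To derive (3) from (2), we must show that multiples of $p_i$ are not close to integer vectors.

**Lemma A.5.** *Let $u\in\mathbb Z^\Omega$, $\beta\in\mathbb R$ and $\alpha,\delta>0$, and let $\rho\le N^7$ be a power of two. Suppose that $\|2\rho\beta u(b)\|\ge\delta$ for at least $\alpha n$ points $b$. Let $f=WDu$, where $D$ has iid uniform signs. Then, except with probability $2^{N^2}e^{-c\alpha\rho}$, every flat $U$ with $\rho$ points satisfies*
$$\frac1\rho\sum_{a\in U}\|\beta f(a)\|^2\ge c\alpha\min\Big(\frac1\rho,\frac{\alpha n\delta^2}{\rho^2}\Big).$$

*Proof.* Fix $U=a_0+U_0$, with $U_0$ a subspace. For each of the $\rho$ cosets $Q$ of $U_0^\perp$, put $S_Q=\sum_{b\in Q}D(b)u(b)\chi_b(a_0)$. These sums are independent, and $f|_U$ is their Walsh transform of order $\rho$.

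Let $r(a)\in[-\frac12,\frac12]$ be congruent to $\beta f(a)$ modulo one. The Walsh transform of $r$ is congruent to $(\rho\beta S_Q)_Q$. Parseval's identity gives
$$\sum_Q\|\rho\beta S_Q\|^2\le\rho\sum_{a\in U}\|\beta f(a)\|^2.\tag{4}$$

At least $\alpha\rho/2$ cosets contain at least $h=\alpha n/(2\rho)$ of the given points. We claim that each such coset satisfies
$$\mathbb P\big[\|\rho\beta S_Q\|^2\ge c\min(1,h\delta^2)\big]\ge\tfrac1{16}.$$
Modulo one, $\rho\beta S_Q$ is a constant plus $\sum_b\xi_b\gamma_b$, where the $\xi_b$ are fair bits and $|\gamma_b|=\|2\rho\beta u(b)\|$. If some $|\gamma_b|\ge1/100$, then one of the two values of $\xi_b$ gives distance at least $1/200$, and the claim follows.

Otherwise choose a set of indices for which $\tau^2=\sum\gamma_b^2$ lies between $\min(h\delta^2,10^{-4})$ and $2\cdot10^{-4}$. Condition on the other bits. The sum becomes $c_0+X/2$, where $X=\sum\pm\gamma_b$. The Paley–Zygmund inequality gives $\mathbb P[|X|\ge\tau/2]\ge3/16$, and Chebyshev's inequality gives $\mathbb P[|X|>1/2]<1/16$. When $\tau/2\le|X|\le1/2$, at least one of $\|c_0\pm X/2\|$ is at least $\tau/4$. The claim follows from the symmetry of $X$.

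By a Chernoff bound, at least $\alpha\rho/64$ cosets attain the claimed bound, except with probability $e^{-c\alpha\rho}$. Apply (4), and take a union bound over the at most $n^{1+\log_2\rho}\le2^{N^2}$ flats. ∎

For $i\ge1$, call $p_i$ *good* if $z_i$ is regular and $p_i$ satisfies (G1), (G2) and the following two conditions.

- **(G3)** For every $\beta\in\Theta_{m_*}$ of order $r>2R$, the average of $\|\beta p_i\|^2$ over every flat with $R$ points is at least $c\min(1/R,\,n/r^2)$.
- **(G4)** If $i\ge2$, then $\sum_a\|\beta p_i(a)\|^2\ge n^{1/3}$ for every nonzero $\beta\in\Theta_{m_*}$.

**Proposition A.6.** *Condition on $p_{i-1}$. Assume that it is good if $i\ge2$, and that it has at least $n/(4B)$ odd entries if $i=1$. Then the probability that $z_i$ is regular but (G3) or (G4) fails is negligible.*

*Proof.* The vector $f=WD_ip_{i-1}$ equals $p_i$, $2p_i$ or $4p_i$. Hence $\|\beta p_i(a)\|\ge\|\beta f(a)\|/4$.

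For (G3), apply Lemma A.5 to the odd entries of $p_{i-1}$, with $\rho=R$, $\alpha=1/(4B)$ and $\delta=2R/r$. The constant obtained does not depend on $i$.

For (G4), first let $\beta$ have order at most $4R^3$. The odd entries of $p_i$ then contribute at least $n/(32R^6)$.

Otherwise $2R^2\beta$ has order greater than $2R$. By (G3) for $p_{i-1}$, every flat with $R$ points contains a point $b$ with $\|2R^2\beta p_{i-1}(b)\|\ge cn^{-3/4}$. Apply Lemma A.5 with $\rho=R^2$, $\alpha=1/R$ and $\delta=cn^{-3/4}$. This gives
$$\sum_a\|\beta p_i(a)\|^2\ge c'\sqrt n/R^6\ge n^{1/3}.$$

Over all $\beta$, the failure probability is at most $2m_*2^{N^2}e^{-cR}$. ∎

### A.5 The small-ball estimate

**Lemma A.7.** *Let $|T|=t\ge1$, let $\Theta$ be $\mathbb R/\mathbb Z$ or $\Theta_m$, and let $\psi:\Theta\to[0,1]$ be measurable. Then*
$$\int_{\Theta^T}\prod_b\psi(\hat\theta(b))\,d\theta\le\kappa\Big(\int_\Theta\psi^{n/t}\Big)^t,$$
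*where $\kappa=1$ for $\mathbb R/\mathbb Z$ and $\kappa=t^{t/2}$ for $\Theta_m$.*

*Proof.* Choose $b_1,\dots,b_t$ so that the matrix $(\chi_{b_l}(a))_{l\le t,\,a\in T}$ is nonsingular. Replacing every $b_l$ by $b+b_l$ only changes the signs of columns. By Hölder's inequality, the integral is at most
$$\prod_b\Big(\int\prod_{l=1}^t\psi(\hat\theta(b+b_l))^{n/t}\,d\theta\Big)^{1/n}.$$
Each map $\theta\mapsto(\hat\theta(b+b_l))_l$ is given by a nonsingular sign matrix. On the torus it preserves Haar measure. On $\Theta_m^T$ its fibres have size at most the absolute determinant, which is at most $t^{t/2}$. ∎

**Proposition A.8.** *Estimate (3) holds in each of the following situations.*

1. *$z=z_i$ with $i\ge2$, conditionally on a good $p_{i-1}$.*
2. *$z=\sum_bX_b\chi_b$ is integral, where the $X_b$ are independent, symmetric and bounded by $B'=2B+1$, each takes values in a coset of $\mathbb Z$, and $|\mathbb Ee^{2\pi\mathrm i\beta X_b}|\le|\cos\pi\beta|$.*

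*In the second situation, $F_J$ is also empty except with negligible probability.*

*Proof.* *Situation 1.* Let $m=2^j\le2^J$, and let $\beta\in\Theta_m$ have order $r\ge4$. On each flat of codimension at most $K$, the average of $\|\beta p_{i-1}\|^2$ is at least $cN^{3/2}/n$. For $r\le2R$ this follows from (G1), which gives the bound $1/(16R^2)$. For $r>2R$ it follows from (G3), by partitioning into flats with $R$ points and using $r\le n/N^{3/4}$.

The function $\hat\theta$ is constant on the cosets of $T^\perp$, which have codimension at most $K$. So the integrand in (2) is at most $\prod_b\psi(\hat\theta(b))$, where $\psi(\beta)=1$ if $2\beta=0$ and $\psi(\beta)=e^{-cN^{3/2}/n}$ otherwise. We have
$$\int_{\Theta_m}\psi^{n/t}\le2/m+e^{-cN^{3/2}/K}\le3/m.$$
Lemma A.7 now gives (3).

*Situation 2.* Split $\Omega$ into two sets, each containing half of every coset of $T^\perp$. Splitting the sum over $b$ accordingly, write $z|_T=Z'+Z''$ with independent summands. Fourier inversion and Lemma A.7, with $\psi(\beta)=|\cos\pi\beta|^{1/2}$, show that every atom of $Z'$ or $Z''$ has mass at most $(C\sqrt{t/n})^t$.

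Hoeffding's lemma and the orthogonality of characters give $\mathbb Ee^{\langle\lambda,Z'\rangle}\le e^{B'^2n\|\lambda\|_2^2/2}$. Averaging over a centered Gaussian $\lambda$ with covariance $I/(2B'^2n)$ gives
$$\mathbb E\exp\big(\|Z'\|_2^2/(4B'^2n)\big)\le2^{t/2}.$$
The same holds for $Z''$.

If $z|_T=mu$, then one summand has norm at least $m\|u\|_2/2$. Use the tail bound for that summand and the atom bound for the other:
$$\mathbb P[z|_T=mu]\le(C\sqrt{t/n})^t\,e^{-cm^2\|u\|_2^2/n}.$$
Take $m=2^j$ and sum over $u\in(\mathbb Z\setminus\{0\})^T$. Since $\sum_{l\ne0}e^{-cm^2l^2/n}\le C\sqrt n/m$, we obtain (3).

Finally, Hoeffding's inequality gives $\mathbb P[\|z\|_\infty\ge2^J]\le2ne^{-c4^J/n}$, which is negligible. ∎

### A.6 The remaining signs

**Proposition A.9.** *Let $i\ge2$, and condition on a good $p=p_{i-1}$. The vector $z=z_i$ passes the test of §3.1. Except with negligible probability, no vector obtained by changing the signs of between $1$ and $N-1$ nonzero entries of $z$ passes it.*

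*Proof.* We have $\frac2nWz=D_ip$ and $2p\in L_{N-2}$. So $4(D_ip)^2=(2p)^2\in L_{N-2}$, and $z$ passes.

Next, except with negligible probability, all nonzero entries of $z$ have valuation at most $1.6N$. For $i=2$ this follows from $\|z_2\|_2\le n\|x\|_2\le Cn^{3/2}$. For $i\ge3$, (2) and (G4) give $\mathbb P[m_*\mid z(a)]\le2/m_*$, and we take a union bound over $a$.

Changing signs on a set $T$ replaces $D_ip$ by $D_ip+\eta$, where $\eta=-\frac4n\sum_{a\in T}z(a)\chi_a$. It therefore suffices to exclude every integer vector of the form
$$\eta=\frac4n\sum_{a\in T}c_a\chi_a,\qquad1\le|T|<N,\quad c_a\in\mathbb Z,\quad v(c_a)\le1.6N.$$
The test depends only on $\eta\bmod n$. This residue is determined by $T$ and the $c_a\bmod n^2$, so there are at most $n^{3N}$ residues. Fix a representative $\eta$ of one of them, independently of $D_i$.

Fix $a\in T$. There is a subspace $U$ with $|U|\le2N$ such that $a+a'\notin U^\perp$ for all $a'\in T\setminus\{a\}$. To build it, choose generators one at a time, each having odd inner product with at least half of the remaining differences. On every coset of $U$,
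$$\sum_b\chi_a(b)\eta(b)=\frac4n|U|c_a,$$
and this number has valuation at most $0.7N$. Hence at least $n/(2N)$ entries of $\eta$ have valuation at most $0.7N$. By (G2), we can choose a set $I$ of $N^3$ points on which $v(16p\eta)\le0.9N$.

Suppose that two distinct choices of $D_i$ agree outside $I$, and that both give $4(D_ip+\eta)^2\in L_{N-2}$. Subtracting, we obtain a nonzero member of $L_{N-2}$ supported in $I$, whose nonzero entries are $\pm16p(b)\eta(b)$. Let $j\le0.9N$ be its least valuation. Lemma 2.1(1) then gives a nonzero member of $\mathrm{RM}(j)$ of weight at most $N^3<2^{N-j}$, contradicting (R1).

So, given the signs outside $I$, at most one choice of signs on $I$ passes. The total probability is at most $n^{3N}2^{-N^3}$, which is negligible. ∎

### A.7 Completing the proof

Call block $i$ *successful* if $p_i$ is good and, on every translate of $|z_i|$, the sign restoration returns a vector $\simeq z_i$.

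**First block, case (a).** The vector $z_1$ is odd. So (G1) and (G2) hold, and the rule modulo 4 succeeds. Proposition A.6 gives (G3).

**First block, case (b).** Except with exponentially small probability, $x$ has at least $n/4$ odd entries. Apply Proposition A.6 conditionally on $x$, and Proposition A.3 conditionally on $D_1$. The variables $X_b=D_1(b)x(b)$ satisfy Proposition A.8(2), so Proposition A.4 applies as well.

Except with negligible probability, $p_1$ is therefore good, and $z_1$ is either odd, or rigid with $F_J=\emptyset$. In the latter case Proposition A.1 shows that lifting restores the signs.

**Later blocks.** Condition on a history in which blocks $1,\dots,i-1$ are successful. Except with negligible probability, the following all hold:

- $p_i$ is good, by Propositions A.3 and A.6.
- $z_i$ is odd or rigid, by Propositions A.3, A.4 and A.8(1).
- The conclusion of Proposition A.9 holds.

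If $z_i$ is odd, the rule modulo 4 succeeds. If it is rigid, Proposition A.1 gives the correct signs outside $F_J$, up to $\simeq$. The test is invariant under $\simeq$, so Proposition A.9 shows that it selects the correct signs on $F_J$.

For large $N$, each block thus fails with conditional probability at most $2^{-K}$. If blocks $1,\dots,k-1$ are successful, the algorithm returns a translate of $|p_0|=|x|$. A union bound completes the proof. ∎

## B Proof of Theorem 4.1

Let $x=1-2\xi$ be uniform in $\{\pm1\}^\Omega$, and put
$$z=\tfrac12Wx=\tfrac n2\,1_{\{0\}}-W\xi.$$
The autocorrelation determines $|z|$. The vector $z$ has the form (1), and it satisfies Proposition A.8(2) with $X_b=x(b)/2$.

By Propositions A.3, A.4 and A.8, except with negligible probability $z$ is either odd, or rigid with $F_J=\emptyset$. Sign restoration then returns $f=\pm\chi_bz$ for some $b$, by Lemma 2.1(2) or Proposition A.1. Hence $\frac2nWf=\pm x(\cdot+b)$. ∎
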